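\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}
\newcommand{\Gf}{\Gamma_f}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\Fc}{\overline F}
\newcommand{\eps}{\varepsilon}
\newcommand{\wlim}{\rightharpoonup}

\title{A Short Convergence Proof for ADMM-Based Parameter Identification in Elliptic Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note treats the recovery of a friction coefficient in an elliptic variational inequality of the second kind. Mezzan, Ouakrim and Zafrar replace the state in the Tikhonov functional by the $n$-th iterate of the alternating direction method of multipliers (ADMM). Their main theorem asserts that the optimal values converge, and that the optimal coefficients and states converge strongly. We derive this from one elementary inequality between two runs of the algorithm. The proof uses no convergence theorem for ADMM and also covers inexact minimizers. As in the original argument, coefficients and states converge along subsequences. An example shows that the regularized problem can have two solutions, so the limit cannot be prescribed. For generic data the solution is unique and the whole sequence converges.
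\end{abstract}

\section{Introduction}\label{sec:intro}

Friction and threshold laws on a boundary lead to elliptic variational inequalities of the second kind \cite{DL,Glowinski}. The threshold usually has to be inferred from measurements of the state. Parameter identification in variational inequalities is studied in \cite{Hintermuller,Gwinner}, and the recovery of a Tresca threshold in \cite{BKOR}. In a least-squares approach, each evaluation of the cost requires a nonsmooth forward solve.

Mezzan, Ouakrim and Zafrar \cite{MOZ} stop this solve after $n$ ADMM steps. Their Theorem~1 states that the minimizers $g_n^*$ of the truncated cost, their states and their costs converge to those of the exact regularized problem. The proof takes an a priori bound from a separate existence result, identifies the limit state by citing the convergence theory of ADMM, and then passes through lower semicontinuity and convergence of norms. The difficulty lies in the second step. The cited theory concerns a fixed coefficient, whereas $g_n^*$ changes with $n$ and at that stage converges only weakly. Some uniformity in the coefficient is needed, and it is not established in \cite{MOZ}.

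General approximation results do not supply this uniformity. Those for Tikhonov functionals \cite[Theorem~3.3]{BHS} and for truncated bilevel problems \cite[Theorem~3.2]{FFSGP} take it as a hypothesis, along with a continuity property of the exact problem; see also \cite{NS}. One could try to verify it through last-iterate rates for splitting methods, such as those in \cite{DY,LH}. The direct argument given here avoids both theories. It has three ingredients.
\begin{itemize}
\item A comparison inequality. We subtract the linear equations of two ADMM runs, which may have different coefficients, and test with the difference of the states.
\item Three choices of the second run. The exact solution and the shifted run show that the residual is $O(n^{-1/2})$. The exact solution for a different coefficient then gives an estimate that survives weak limits.
\item Expansion of the Tikhonov term. This shows in one line that a weak limit of minimizers is both optimal and a strong limit.
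\end{itemize}
For equal coefficients, the comparison inequality expresses the firm nonexpansiveness of Douglas--Rachford splitting \cite{LM,EB}. Deducing a rate from monotone, square-summable residuals goes back to Br\'ezis and Lions \cite{BL}, and for ADMM to He and Yuan \cite{HY}. The third ingredient condenses the usual stability argument for Tikhonov regularization \cite{EKN}. Our simplification is to let the coefficients of the two runs differ. A single estimate then gives the a priori bound, the convergence of ADMM and the identification of the limit state.

Two points in the wording of \cite[Theorem~1]{MOZ} need care. First, the statement lets the limit $g^*$ be any solution, while the proof extracts a subsequence and defines $g^*$ as its limit. We prove the latter version and show that the former is untenable without uniqueness. Second, the admissible set is used there as a closed subset of $L^2$, although it consists of $H^1$ functions subject only to an $L^2$ bound. We therefore take limits in its closure.

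Section~\ref{sec:problem} sets up the forward and inverse problems. Section~\ref{sec:convergence} proves the theorem. Section~\ref{sec:uniqueness}, on which the proof does not depend, discusses uniqueness of the limit. Section~\ref{sec:conclusion} concludes.

\section{Formulation of the Forward and Inverse Problems}\label{sec:problem}

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain. Its boundary is split into a relatively open, possibly empty, part $\Gamma_0$ and the complement $\Gf$. Given $f\in L^2(\Omega)$, put
\[
V:=\{v\in H^1(\Omega): v=0\text{ on }\Gamma_0\},\qquad
a(u,v):=\int_\Omega(\nabla u\cdot\nabla v+uv)\,dx,\qquad
\ell(v):=\int_\Omega fv\,dx,
\]
and $\|v\|_V^2:=a(v,v)$. The symbols $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ always refer to $H:=L^2(\Gf)$, and elements of $V$ enter them through their traces. The trace map $V\to H$ is compact. We denote its norm by $c$.

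\subsection{The Direct Problem}

For $g\in H$ with $g\ge0$, let $j(g,v):=\ip{g}{|v|}$.

\medskip\noindent\textbf{Problem $(PV)$.} \textit{Find $u\in V$ such that}
\begin{equation}\label{eq:VI}
a(u,v-u)+j(g,v)-j(g,u)\ge\ell(v-u)\qquad\forall\,v\in V.
\end{equation}
Since $a$ is continuous and coercive and $j(g,\cdot)$ is convex and continuous, there is exactly one solution $u_g$ \cite[Chapter~I]{Glowinski}. We describe the friction law by the set
\[
M_g:=\{(\phi,\lambda)\in H\times H:\ |\lambda|\le g\ \text{ and }\ \lambda\phi=g|\phi|\ \text{ a.e.}\}.
\]
If $(\phi,\lambda)\in M_g$ and $(\psi,\mu)\in M_h$, then $\lambda\psi\le g|\psi|$ and $\mu\phi\le h|\phi|$, so that
\begin{equation}\label{eq:mono}
-\ip{\lambda-\mu}{\phi-\psi}\le\ip{h-g}{|\phi|-|\psi|}.
\end{equation}
The following multiplier rule and its proof are classical \cite[Chapter~II]{Glowinski}.

\begin{lemma}\label{lem:mult}
A function $u\in V$ solves \eqref{eq:VI} if and only if there is $\lambda\in H$ with
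\begin{equation}\label{eq:mult}
(u,\lambda)\in M_g,\qquad a(u,v)+\ip{\lambda}{v}=\ell(v)\quad\forall\,v\in V.
\end{equation}
\end{lemma}

\begin{proof}
Let $u$ solve \eqref{eq:VI} and put $L:=\ell-a(u,\cdot)$. Taking $v=u\pm w$ gives $|L(w)|\le j(g,w)$, so $L(w)$ depends only on the trace of $w$. By the Hahn--Banach and Riesz theorems, $L=\ip{\lambda}{\cdot}$ for some $\lambda\in H$ with $\ip{\lambda}{\cdot}\le j(g,\cdot)$ on $H$, that is, $|\lambda|\le g$. Taking $v=0$ gives $\ip{\lambda}{u}\ge j(g,u)$, which forces $\lambda u=g|u|$. Conversely, \eqref{eq:mult} implies \eqref{eq:VI} because $\ip{\lambda}{v-u}\le j(g,v)-j(g,u)$.
\end{proof}

Fix such a multiplier $\lambda_g$ for each $g$. Testing \eqref{eq:mult} with $u_g$ gives $\|u_g\|_V\le\|f\|_{L^2(\Omega)}$. Subtracting the equations for $g$ and $h$ and using \eqref{eq:mono} gives
\begin{equation}\label{eq:stab}
\|u_g-u_h\|_V^2\le\ip{h-g}{|u_g|-|u_h|},
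\end{equation}
and hence $\|u_g-u_h\|_V\le c\|g-h\|$.

\subsection{The Inverse Problem}

Fix $u_d\in H$ and $\eps,g_0>0$. Let $F\subset H$ be any nonempty convex set of nonnegative functions of norm at most $g_0$. The case of \cite{MOZ} is
\begin{equation}\label{eq:F}
F=\{g\in H^1(\Gf):\ g\ge0,\ \|g\|\le g_0\},
\end{equation}
where we have made explicit the sign condition that the direct problem requires.

\medskip\noindent\textbf{Problem $(IP)_\eps$.} \textit{Minimize over $F$ the functional}
\[
J_\eps(g):=\tfrac12\|u_g-u_d\|^2+\tfrac\eps2\|g\|^2 .
\]
Let $\Fc$ be the closure of $F$ in $H$. Since $J_\eps$ is continuous, we may put
\[
m:=\inf_F J_\eps=\inf_{\Fc}J_\eps,\qquad S:=\{g\in\Fc:\ J_\eps(g)=m\}.
\]
The solutions of $(IP)_\eps$ form the set $S\cap F$, which is all of $S$ when $F$ is closed.

\section{Algorithm and Convergence Analysis}\label{sec:convergence}

We show that the ADMM iterates satisfy \eqref{eq:stab} up to an error that tends to zero uniformly in the coefficients, and then deduce the theorem.

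\subsection{The ADMM Iteration and the Approximate Inverse Problems}

Fix $\rho>0$ and $(\phi^0,\lambda^0)\in H\times H$. For $g\in\Fc$ and $n\ge0$, the iteration of \cite{MOZ} computes $u^{n+1}\in V$ and $\phi^{n+1},\lambda^{n+1}\in H$ from
\begin{gather}
a(u^{n+1},v)+\ip{\lambda^n+\rho(u^{n+1}-\phi^n)}{v}=\ell(v)\qquad\forall\,v\in V,\label{eq:admm1}\\
\kappa^n:=\lambda^n+\rho u^{n+1},\qquad
\rho\phi^{n+1}=\operatorname{sign}(\kappa^n)\,(|\kappa^n|-g)_+,\qquad
\lambda^{n+1}=\kappa^n-\rho\phi^{n+1}.\label{eq:admm2}
\end{gather}
We write $u_g^n$ for $u^n$ to display the coefficient.

\medskip\noindent\textbf{Problem $(IP)^n_\eps$.} \textit{Minimize over $F$ the functional}
\[
J^n_\eps(g):=\tfrac12\|u^n_g-u_d\|^2+\tfrac\eps2\|g\|^2 .
\]

\subsection{Comparison of Two Runs}

Put $r^n:=u^{n+1}-\phi^n\in H$ and $z^n:=\lambda^n+\rho\phi^n$. In \eqref{eq:admm2} we have $z^{n+1}=\kappa^n$, and $\lambda^{n+1}$ is $\kappa^n$ truncated to $[-g,g]$. Hence, for all $n\ge1$,
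\begin{equation}\label{eq:run}
a(u^{n+1},\cdot)+\ip{\lambda^n+\rho r^n}{\cdot}=\ell,\qquad
(\phi^n,\lambda^n)\in M_g,\qquad
z^{n+1}=z^n+\rho r^n .
\end{equation}
Call any sequence $(u^{n+1},\phi^n,\lambda^n)_{n\ge1}$ satisfying \eqref{eq:run} a \emph{run for $g$}. A run shifted by one index is again a run. By Lemma~\ref{lem:mult}, so is the constant sequence $(u_g,u_g,\lambda_g)$, for which $r^n=0$ and $z^n=z_g:=\lambda_g+\rho u_g$.

\begin{lemma}\label{lem:compare}
A run for $g$ and a run for $h$, the latter marked by tildes, satisfy
\begin{equation}\label{eq:compare}
\|u^{n+1}-\tilde u^{n+1}\|_V^2+\ip{z^{n+1}-\tilde z^{n+1}}{r^n-\tilde r^n}
\le\ip{h-g}{|\phi^n|-|\tilde\phi^n|},\qquad n\ge1.
\end{equation}
\end{lemma}

\begin{proof}
Let $\delta$ denote the difference between the runs. Subtract their equations and test with $\delta u^{n+1}$, whose trace is $\delta\phi^n+\delta r^n$. This gives
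\[
\|\delta u^{n+1}\|_V^2
=-\ip{\delta\lambda^n+\rho\,\delta r^n}{\delta\phi^n+\delta r^n}
=-\ip{\delta\lambda^n}{\delta\phi^n}-\ip{\delta z^{n+1}}{\delta r^n}.
\]
Now apply \eqref{eq:mono}.
\end{proof}

\begin{proposition}\label{prop:key}
There is a constant $C$ such that, for all $g,h\in\Fc$ and $n\ge1$,
\begin{equation}\label{eq:key}
\|u_g^{n+1}-u_h\|_V^2\le\ip{h-g}{|u_g^{n+1}|-|u_h|}+\frac{C}{\sqrt n}.
\end{equation}
\end{proposition}

\begin{proof}
The element $z^1=\lambda^0+\rho u^1$ does not depend on the coefficient. Thus
\[
\|z^1-z_g\|\le R:=\|z^1\|+g_0+\rho c\|f\|_{L^2(\Omega)}\qquad\text{for all }g\in\Fc .
\]
We use \eqref{eq:compare} to compare the ADMM run for $g$ with three other runs.

\emph{The constant run for $g$} gives $\ip{z^{n+1}-z_g}{r^n}\le0$. Since $z^n=z^{n+1}-\rho r^n$, it follows that
\[
\|z^{n+1}-z_g\|^2+\rho^2\|r^n\|^2\le\|z^n-z_g\|^2 .
\]

\emph{The shifted run} gives $\ip{r^{n+1}}{r^{n+1}-r^n}\le0$, so $\|r^n\|$ is nonincreasing. Summing the last display therefore yields
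\[
\|z^{n+1}-z_g\|^2+n\rho^2\|r^n\|^2\le R^2 .
\]
In particular $\|r^n\|\le R/(\rho\sqrt n)$ and $\|z^{n+1}-z_h\|\le3R$.

\emph{The constant run for $h$} now gives
\[
\|u^{n+1}-u_h\|_V^2\le\ip{h-g}{|\phi^n|-|u_h|}+3R\|r^n\|.
\]
Replacing $|\phi^n|$ by $|u^{n+1}|$ costs at most $2g_0\|r^n\|$, so \eqref{eq:key} holds with $C=(3R+2g_0)R/\rho$.
\end{proof}

\subsection{Strong Convergence of the Minimizers}

The theorem applies to any sequence of solutions of $(IP)^n_\eps$. It also applies to inexact solutions, which always exist.

\begin{theorem}\label{thm:main}
Let $g_n^*\in F$ satisfy $J_\eps^n(g_n^*)\le\inf_FJ_\eps^n+o(1)$, and put $u_n^*:=u^n_{g_n^*}$. Then
\begin{equation}\label{eq:values}
\lim_{n\to\infty}J_\eps^n(g_n^*)=\inf_{g\in F}J_\eps(g).
\end{equation}
Every subsequence has a further subsequence along which, for some $g^*\in S$,
\begin{equation}\label{eq:strong}
g_n^*\to g^*\ \text{ strongly in }L^2(\Gf),\qquad u_n^*\to u_{g^*}\ \text{ strongly in }V .
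\end{equation}
In particular $S\neq\emptyset$. If $S=\{g^*\}$, then \eqref{eq:strong} holds for the whole sequence.
\end{theorem}

\begin{proof}
Suppose that $h_n,h\in\Fc$ and $h_n\wlim h$ in $H$ as $n\to\infty$ through some set of indices. Put $e_n:=\|u^n_{h_n}-u_h\|_V$ and $w_n:=|u^n_{h_n}|-|u_h|$. By \eqref{eq:key},
\[
e_n^2\le\ip{h-h_n}{w_n}+o(1)\le2g_0c\,e_n+o(1).
\]
So $(e_n)$ is bounded, and by compactness of the trace $(w_n)$ is relatively compact in $H$. Hence $\ip{h-h_n}{w_n}\to0$, and so $e_n\to0$. Since $\|h_n\|^2=\|h\|^2+\|h_n-h\|^2+o(1)$, we obtain
\begin{equation}\label{eq:expand}
u^n_{h_n}\to u_h\ \text{ in }V,\qquad
J_\eps^n(h_n)=J_\eps(h)+\tfrac\eps2\|h_n-h\|^2+o(1).
\end{equation}

For constant sequences this says that $J_\eps^n\to J_\eps$ pointwise on $F$, so $\limsup_nJ_\eps^n(g_n^*)\le m$. As $\Fc$ is bounded, closed and convex, every subsequence of $(g_n^*)$ has a further subsequence converging weakly to some $g^*\in\Fc$. Along it, \eqref{eq:expand} gives
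\[
J_\eps(g^*)+\tfrac\eps2\limsup_n\|g_n^*-g^*\|^2\le m\le J_\eps(g^*).
\]
Thus $g^*\in S$ and $g_n^*\to g^*$ strongly. By \eqref{eq:expand}, also $u_n^*\to u_{g^*}$ in $V$ and $J^n_\eps(g_n^*)\to m$ along this subsequence. The first subsequence was arbitrary, which proves \eqref{eq:values} and the last assertion.
\end{proof}

\section{Uniqueness of the Regularized Solution}\label{sec:uniqueness}

A sequence can converge to every solution of $(IP)_\eps$ only if there is at most one. Nonlinear tracking problems are known to admit several minimizers for suitable targets \cite{Pighin,CH}. The same happens here, on the benchmark domain of \cite{MOZ}.

\begin{proposition}\label{prop:two}
Let $\Omega=(0,1)^2$ and $\Gf=[0,1]\times\{0,1\}$, and let $F$ be given by \eqref{eq:F}. For all $\eps,g_0>0$ there are smooth $f$ and $u_d$ for which $(IP)_\eps$ has two distinct solutions in $F$.
\end{proposition}

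\begin{proof}
For $\lambda\in H$, let $K\lambda$ be the trace of the solution $w\in V$ of $a(w,\cdot)=\ip{\lambda}{\cdot}$. Let $\chi$ be the indicator function of the top side. The space $H$ is the orthogonal sum of the planes $H_k=\{\xi\sin(k\pi x_1):\xi\in\mathbb R^2\}$, $k\ge1$, where $\xi$ lists the amplitudes on the bottom and the top. Both $K$ and $\chi$ preserve $H_k$. By separation of variables, $K$ acts there as the symmetric invertible matrix
\[
K_k=\frac1{\omega_k\sinh\omega_k}
\begin{pmatrix}\cosh\omega_k&1\\1&\cosh\omega_k\end{pmatrix},
\qquad\omega_k=\sqrt{1+k^2\pi^2}.
\]
Let $t_k$ be the maximum of $-2\ip{\chi\lambda}{K\lambda}/(\|K\lambda\|^2+\eps\|\lambda\|^2)$ over $H_k\setminus\{0\}$. The choice $\xi=(-2\cosh\omega_k,1)$ shows that $t_k>0$, and $K_k\to0$ gives $t_k\to0$. Fix $k$ for which $t:=t_k$ is largest, and a maximizer $b\in H_k$ with $0<\|b\|\le g_0$. Then
\[
q(\lambda):=\|K\lambda\|^2+\eps\|\lambda\|^2+2t\ip{\chi\lambda}{K\lambda}\ge0\quad\text{on }H,\qquad q(b)=0 .
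\]

Choose $\alpha,\beta$ so that $U=(\alpha+\beta\cos\pi x_2)\sin(k\pi x_1)$ has trace $Kb$, and put $f:=-\Delta U+U$. The normal derivative of $U$ vanishes on $\Gf$, so $\ell=a(U,\cdot)$ on $V$. Take $y\in H_k$ with $Ky=\chi Kb$, and put $u_d:=Kb+ty$.

Let $g\in\Fc$ have multiplier $\lambda$. By \eqref{eq:mult}, $u_g=Kb-K\lambda$ on $\Gf$. Therefore
\[
2J_\eps(g)=\|K\lambda+ty\|^2+\eps\|g\|^2
=t^2\|y\|^2+q(\lambda)+2t\ip{\chi\lambda}{u_g}+\eps\bigl(\|g\|^2-\|\lambda\|^2\bigr).
\]
The last three terms are nonnegative. They vanish for $g=0$, where $\lambda=0$. They also vanish for $g=|b|$: since $(0,b)\in M_{|b|}$, Lemma~\ref{lem:mult} shows that this state has zero trace and multiplier $b$. Both $0$ and $|b|$ belong to $F$.
\end{proof}

The coefficient $0$ cannot be excluded from \eqref{eq:F}, since it is the only solution of $(IP)^1_\eps$. The state of $|b|$ sticks on $\Gf$, so it violates the no-stick condition imposed in \cite{MOZ} for identifiability. That condition appears neither in the statement nor in the proof of their convergence theorem, and their benchmark has stick zones. We do not assume it, and we make no claim about whether it implies uniqueness.

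Data such as those of Proposition~\ref{prop:two} are exceptional. This is also familiar for tracking problems (see the discussion in \cite{DCL}), and it follows from a standard convexity argument.

\begin{proposition}\label{prop:generic}
In the setting of Section~\ref{sec:problem}, $S$ is a singleton for all $u_d$ in a dense $G_\delta$ subset of $H$. For these data, \eqref{eq:strong} holds for the whole sequence.
\end{proposition}

\begin{proof}
The function $\Phi(y):=\sup_{g\in\Fc}\bigl[\ip{u_g}{y}-\frac12\|u_g\|^2-\frac\eps2\|g\|^2\bigr]$ is convex and Lipschitz on $H$. By Mazur's theorem, a continuous convex function on a separable Banach space is G\^ateaux differentiable on a dense $G_\delta$ set \cite[Theorem~1.20]{Phelps}. Let $u_d$ lie in this set and let $g,h\in S$. Both attain the supremum defining $\Phi(u_d)$. The traces of $u_g$ and $u_h$ are therefore subgradients of $\Phi$ at $u_d$, and so they coincide. By \eqref{eq:stab}, $u_g=u_h$. Since \eqref{eq:VI} is affine in the coefficient, $(g+h)/2$ has the same state. Its cost is $m-\frac\eps8\|g-h\|^2$, whence $g=h$.
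\end{proof}

\section{Conclusion}\label{sec:conclusion}

The ADMM iterates obey the same stability inequality as the exact states, up to an error of order $n^{-1/2}$ that is uniform over the admissible coefficients. Together with compactness of the trace, this gives convergence of the optimal values, and strong subsequential convergence of the coefficients and states, for every penalty parameter and every starting pair. The whole sequence converges whenever the regularized functional has a unique minimizer on the closed admissible set, which is true for generic data but not for all data.

\begin{thebibliography}{99}\small

\bibitem{BHS} A. Belenkin, M. Hartz, T. Schuster, A note on $\Gamma$-convergence of Tikhonov functionals for nonlinear inverse problems, arXiv:2208.05780.

\bibitem{BL} H. Br\'ezis, P.-L. Lions, Produits infinis de r\'esolvantes, Israel J. Math. 29 (1978), 329--345.

\bibitem{BKOR} E. Burman, M. Kn\"oller, L. Oksanen, A. Rupp, Convergence analysis for the recovery of the friction threshold in a scalar Tresca model, arXiv:2602.08967.

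\bibitem{CH} C. Christof, D. Hafemeyer, On the nonuniqueness and instability of solutions of tracking-type optimal control problems, arXiv:2007.08250.

\bibitem{DY} D. Davis, W. Yin, Faster convergence rates of relaxed Peaceman--Rachford and ADMM under regularity assumptions, Math. Oper. Res. 42 (2017), 783--805.

\bibitem{DCL} A. Dom\'inguez Corella, T. M. L\^e, On the growth of nonconvex functionals at strict local minimizers, arXiv:2409.01833.

\bibitem{DL} G. Duvaut, J.-L. Lions, \emph{Inequalities in Mechanics and Physics}, Springer, 1976.

\bibitem{EB} J. Eckstein, D. P. Bertsekas, On the Douglas--Rachford splitting method and the proximal point algorithm for maximal monotone operators, Math. Program. 55 (1992), 293--318.

\bibitem{EKN} H. W. Engl, K. Kunisch, A. Neubauer, Convergence rates for Tikhonov regularisation of non-linear ill-posed problems, Inverse Problems 5 (1989), 523--540.

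\bibitem{FFSGP} L. Franceschi, P. Frasconi, S. Salzo, R. Grazzi, M. Pontil, Bilevel programming for hyperparameter optimization and meta-learning, arXiv:1806.04910.

\bibitem{Glowinski} R. Glowinski, \emph{Numerical Methods for Nonlinear Variational Problems}, Springer, 1984.

\bibitem{Gwinner} J. Gwinner, An optimization approach to parameter identification in variational inequalities of second kind -- II, arXiv:2012.15261.

\bibitem{HY} B. He, X. Yuan, On non-ergodic convergence rate of Douglas--Rachford alternating direction method of multipliers, Numer. Math. 130 (2015), 567--577.

\bibitem{Hintermuller} M. Hinterm\"uller, Inverse coefficient problems for variational inequalities: optimality conditions and numerical realization, ESAIM Math. Model. Numer. Anal. 35 (2001), 129--152.

\bibitem{LM} P.-L. Lions, B. Mercier, Splitting algorithms for the sum of two nonlinear operators, SIAM J. Numer. Anal. 16 (1979), 964--979.

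\bibitem{LH} K. Liu, J. Hu, Sharp last-iterate objective bounds for Douglas--Rachford splitting, arXiv:2612.01305.

\bibitem{MOZ} Y. Mezzan, Y. Ouakrim, A. Zafrar, A dual ADMM framework for inverse parameter identification in elliptic variational inequalities, arXiv:2606.22467.

\bibitem{NS} A. Neubauer, O. Scherzer, Finite-dimensional approximation of Tikhonov regularized solutions of nonlinear ill-posed problems, Numer. Funct. Anal. Optim. 11 (1990), 85--99.

\bibitem{Phelps} R. R. Phelps, \emph{Convex Functions, Monotone Operators and Differentiability}, 2nd ed., Lecture Notes in Math. 1364, Springer, 1993.

\bibitem{Pighin} D. Pighin, Nonuniqueness of minimizers for semilinear optimal control problems, arXiv:2002.04485.

\end{thebibliography}
\end{document}
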